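\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\I}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\joker}{\circledast}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Dcal}{\mathcal{D}^{\mathrm{cal}}}
\newcommand{\Dtr}{\mathcal{D}^{\mathrm{train}}}
\newcommand{\err}{\operatorname{err}}

\title{Finite-Sample Guarantees for Open-Set Conformal Classification\\ with Data-Driven Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
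\maketitle

\begin{abstract}
This paper studies conformal Good--Turing classification, a method of Xie, Zhou, Liang, Favaro and Sesia that divides a significance level $\alpha$ between observed and unseen labels. Its finite-sample guarantee requires a fixed division. Its missing-mass adjustment was justified only asymptotically, and finite-sample guarantees for data-driven divisions were left as an open problem.
We solve this problem in two ways. Under exchangeability alone, a small modification combines the adjustment with a data-driven allocation and attains coverage exactly $1-\alpha$.
For i.i.d.\ or infinitely exchangeable data, the allocation may instead be chosen in any way: with probability $1-\delta$, the training-conditional miscoverage of all allocations at once exceeds $\alpha$ by at most a term of leading order $\{\alpha\log(e/\alpha)\log(e/\delta)/n\}^{1/2}$. No assumption is placed on the label distribution, or on the stability or accuracy of the fitted models.
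The proof rests on a Dvoretzky--Kiefer--Wolfowitz inequality for Good--Turing estimates with learned scores. A lower bound for all methods shows that the rate is optimal in $n$, $\alpha$ and $\delta$, including a factor $\log(1/\alpha)$ that does not arise in closed-set calibration.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In face recognition, species identification and many similar tasks, most classes are rare, and the next observation may belong to a class that has never been recorded.
Xie et al.~\cite{xie} extended conformal prediction \cite{vovk2005} to this \emph{open-set} setting. Their prediction sets contain observed labels and possibly a \emph{joker}, which stands for all other labels. A budget $\alpha$ is allocated among three ways of making an error: dropping the joker when the label is new, misclassifying an observed label, and discarding all observed labels when one of them is correct.

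Their main coverage theorem \cite[Theorem~6]{xie} gives coverage at least $1-\alpha$ for an allocation fixed in advance. The resulting sets are often conservative, so they recommend two refinements.
One adjusts the levels using the Good--Turing estimate of the missing mass. It is shown to be valid as $n\to\infty$, provided that the missing mass converges and is estimated consistently \cite[Theorem~7]{xie}.
The other selects the allocation by cross-validation and has no guarantee. The construction of data-driven allocations with finite-sample guarantees is posed there as an open problem \cite[Section~6]{xie}.

In closed-set split conformal prediction, data-driven levels can be handled by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart}, since the calibration scores are i.i.d.\ given the model. That argument does not apply here. The novelty test is calibrated on the observations whose labels occur once, and these are not independent. Its target, the law of the features of unseen classes, changes with the sample. Moreover, the novelty score and the classifier are each trained on the calibration data of the other.

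\subsection{Preview of Contributions and Paper Outline}

Section~\ref{sec:prelim} reviews the method, with the frequency-based sample splitting recommended in \cite{xie}. We then make four contributions.

First, in Section~\ref{sec:pvalues} we show that the conformal $p$-values used by the method are uniformly close to their population counterparts. The bounds hold for every label distribution and for arbitrary learning algorithms.

Second, in Section~\ref{sec:exact} we improve the main coverage theorem of \cite{xie} under its own assumption of exchangeability. We obtain coverage exactly $1-\alpha$, for every $n$, with the missing-mass adjustment and a data-driven allocation. The allocation may be computed symmetrically from all the data, or arbitrarily from a pilot sample. For a fixed allocation, we also replace the asymptotic guarantee of the original adjustment by the miscoverage bound $\alpha+4/(n+1)$.

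Third, in Section~\ref{sec:arbitrary} we remove all restrictions on the allocation. Under finite exchangeability this can double the error. For i.i.d.\ or infinitely exchangeable data, however, we prove a training-conditional guarantee that holds for all allocations simultaneously, together with a finite-sample comparison to oracle thresholds. In particular, this covers cross-validation on the whole reference sample.

Finally, in Section~\ref{sec:lower} we prove that no method can improve the rate in this result. Section~\ref{sec:discussion} discusses limitations, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Related Work}

The closest work is \cite{xie}, to which the joker, the Good--Turing $p$-values, the missing-mass adjustment, and selective splitting with its weights are all due. The missing mass also appears in conformal prediction for generative models \cite{noorani}, where it concerns repeated queries for one input.

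Data-driven levels have been studied for pre-trained scores and a known label space. Sarkar and Kuchibhotla~\cite{sarkar} obtain guarantees for all levels at once from confidence bands for a distribution function; see also \cite{bates}. Xu et al.~\cite{cola} allocate $\alpha$ among several conformal sets, and justify the choice by a DKW bound, by a further split, or by symmetrizing over the test point. The last two devices go back to \cite{yang,liangzhu}. We borrow all three strategies. What is needed in addition is control of calibration sets that are selected by their label frequencies.

Training-conditional coverage is classical for split conformal prediction \cite{vovk2012}. It can fail for full conformal prediction \cite{bian}, where positive results rely on conditions such as algorithmic stability \cite{liangbarber,liangren}. Our results show that conformal Good--Turing classification needs no such condition, although each observation may be used to train one of its scores.

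Concentration of the Good--Turing estimator \cite{good} and of the missing mass is studied in \cite{mcallester,benhamou,mourtada}, and minimax estimation in \cite{rajaraman}. We follow \cite{mcallester,benhamou} in using negative association. Those results concern a single number, whereas we need uniformity over the level sets of a score fitted on the same sample. We also use the negative dependence of conditional Poisson sampling \cite{branden,bertail}, and the differential-inequality form of Stein's method due to Chatterjee~\cite{chatterjee}.

\section{Preliminaries} \label{sec:prelim}

\subsection{Setup and Problem Statement}

Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, take values in a product $\mathcal X\times\Y$ of standard Borel spaces. The first $n$ points form the reference sample, and the last is the test point.
We allow a fixed finite set $\Y_0$ of labels to be known in advance. In \cite{xie} it is empty; we use it only to accommodate a pilot sample.

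The \emph{frequency} of a label in a sample is its number of occurrences, except that labels in $\Y_0$ always have frequency $\infty$. A \emph{singleton} is a point whose label has frequency one. For the reference sample, let $N_y$ be the frequency of $y$, let $\Y_n=\{y:N_y\ge1\}$, and let $\mathcal S$ be the set of indices of singletons. Put
\[
M=|\mathcal S|,\qquad \hat\mu=\frac{M+1}{n+1}.
\]
A prediction set is a subset of $\Y_n\cup\{\joker\}$, and a label outside $\Y_n$ belongs to it when the joker $\joker$ does.

If the data are i.i.d.\ from $P$, we write $P(\cdot)$ for probabilities over a fresh point $(X,Y)\sim P$, with everything computed from the reference sample held fixed. The missing mass and the \emph{training-conditional miscoverage} of a rule $\hat C$ are the random variables
\[
\mu=P(Y\notin\Y_n),\qquad \err(\hat C)=P\bigl(Y\notin\hat C(X)\bigr).
\]
We seek bounds on both $\P{Y_{n+1}\notin\hat C(X_{n+1})}$ and $\err(\hat C)$ when the allocation depends on the data.

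\subsection{Review of Conformal Good--Turing Classification} \label{sec:review}

Fix $\varrho\in(0,1/2]$. \emph{Selective splitting} places each non-singleton in the calibration set $\Dcal$ independently with probability $\varrho$. All other points form the training set $\Dtr$.

A novelty score $\hat s_0(x)$ is fitted on the multiset of non-singletons; large values speak against a new label. Two scores $\hat s_1(x,y)$ and $\hat s_2(x,y)$ are fitted on the multiset of training points; large values speak against the observed label $y$. The first comes from a classifier, while the second would typically measure only how novel $x$ looks.
The algorithms are arbitrary, and we condition on any independent random seeds. Our only assumption on them is the absence of ties. That is, scores that are compared are almost surely distinct and, in the i.i.d.\ case, every score function that can be returned has a continuous distribution under $P$. This is achieved by appending an independent continuous coordinate to $X$ and adding a small multiple of it to each score.

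The $p$-value for the hypothesis that the label is new is
\begin{equation} \label{eq:psi0}
\psi_0(x)=\frac{1+\sum_{i\in\mathcal S}\I{\hat s_0(X_i)\ge\hat s_0(x)}}{n+1}.
\end{equation}
For any sample $D$ divided into training and calibration parts, give its calibration point $j$ the weight
\begin{equation} \label{eq:omega}
\omega_j(D)=\begin{cases}
1, & \text{if its label has frequency at least three},\\
1/(1-\varrho), & \text{if its label has frequency two and the other copy is a training point},\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
For $y\in\Y_n$, let $\omega_j^{(y)}$ be these weights after adding to the reference sample a calibration point with index $n+1$ and label $y$. Up to normalization, they are the weights of \cite[Proposition~A2]{xie}. For $k=1,2$, set
\begin{equation} \label{eq:psik}
q_k(x,y)=\frac{\omega^{(y)}_{n+1}+\sum_{j\in\Dcal}\omega_j^{(y)}\I{\hat s_k(Z_j)\ge\hat s_k(x,y)}}{\omega^{(y)}_{n+1}+\sum_{j\in\Dcal}\omega_j^{(y)}},
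\qquad \psi_k(x,y)=(1-\hat\mu)\,q_k(x,y).
\end{equation}

An \emph{allocation} is a vector $a=(a_0,a_1,a_2)$ of nonnegative numbers with sum $\alpha\in(0,1)$. Its entries correspond to the base levels $\tilde\alpha_{\mathrm{unseen}},\tilde\alpha_{\mathrm{class}},\tilde\alpha_{\mathrm{seen}}$ of \cite{xie}. The prediction set is
\begin{equation} \label{eq:set}
\hat C_a(x)=\bigl\{y\in\Y_n:\psi_1(x,y)>\alpha-(a_0\wedge\hat\mu)-a_2,\ \psi_2(x,y)>a_2\bigr\}\cup\bigl\{\joker:\psi_0(x)>a_0\bigr\}.
\end{equation}
The factor $1-\hat\mu$ and the cap $a_0\wedge\hat\mu$ implement the missing-mass adjustment.

If $a_2=0$, then \eqref{eq:set} is exactly the adjusted set of \cite{xie}. This is the case treated in their oracle analysis and selected by cross-validation in their main synthetic experiments.
If $a_2>0$, our third test differs from theirs: $\psi_2$ replaces a combination of frequency-specific $p$-values with tuned weights. We also make no exception when $\psi_0$ and $\psi_2$ both reject, which only makes the set smaller.

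\section{Uniform Accuracy of the Conformal $p$-Values} \label{sec:pvalues}

\subsection{Setup}

In this section the data are i.i.d.\ from an arbitrary $P$, and we allow $\alpha\in(0,1]$. Fix $\delta\in(0,1)$, put
\[
u=\frac{\log(e/\delta)}{n},
\]
and assume $u\le1$. The letter $C$ denotes universal constants. The population counterparts of the $p$-values are obtained by evaluating the following functions at the test scores:
\[
G_0(t)=P\bigl(\hat s_0(X)\ge t,\ Y\notin\Y_n\bigr),\qquad
G_k(t)=P\bigl(\hat s_k(X,Y)\ge t,\ Y\in\Y_n\bigr),\quad k=1,2.
\]

Only levels up to $\alpha$ matter. We therefore write $\hat p\approx_\eta p$ if either $|\hat p-p|\le\eta$, or both $\hat p>\alpha$ and $p>\alpha-\eta$. This relation gives, for every $b\in[0,\alpha]$,
\begin{equation} \label{eq:sandwich}
p\le b-\eta\ \Longrightarrow\ \hat p\le b\ \Longrightarrow\ p\le b+\eta,
\qquad\text{and}\qquad |\hat p\wedge b-p\wedge b|\le\eta .
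\end{equation}

\subsection{Testing for a New Label}

The Good--Turing estimate of $G_0$ is $\hat G_0(t)=n^{-1}\sum_{i\in\mathcal S}\I{\hat s_0(X_i)\ge t}$. The next result shows that it is accurate at all thresholds simultaneously.

\begin{theorem} \label{thm:new}
Let $\eta=C\{\sqrt{\alpha u\log(e/\alpha)}+u\log(e/u)\}$. With probability at least $1-\delta$, for all $t$ and $x$,
\[
\hat G_0(t)\approx_\eta G_0(t),\qquad \psi_0(x)\approx_\eta G_0(\hat s_0(x)),\qquad \hat\mu\approx_\eta\mu .
\]
\end{theorem}

Taking $\alpha=1$ gives a DKW inequality for the unseen classes: with probability at least $1-\delta$,
\[
\sup_t|\hat G_0(t)-G_0(t)|\le C\sqrt{\log(e/\delta)/n}.
\]
Thus, uniformity in $t$ and an arbitrary learned score cost only a constant factor over the classical worst-case rate for the missing mass alone.

\subsection{Testing an Observed Label under Selective Splitting}

Selective splitting makes the calibration points dependent, even given the training set. Nonetheless, the weighted $p$-values are as accurate, up to a constant, as those from an ordinary holdout set of size $\varrho n$.

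\begin{theorem} \label{thm:seen}
Let $\eta=C\{\sqrt{\alpha u/\varrho}+u/\varrho\}$. With probability at least $1-\delta$, we have $\psi_k(x,y)\approx_\eta G_k(\hat s_k(x,y))$ for $k=1,2$, all $x\in\mathcal X$, and all $y\in\Y_n$.
\end{theorem}

No lower bound on $1-\mu$ is required, so the result also applies when nearly all labels are new.

\section{Open-Set Classification with Data-Driven Allocations}

\subsection{Exact Coverage under Exchangeability} \label{sec:exact}

We first assume only that $Z_1,\ldots,Z_{n+1}$ are exchangeable. Some restriction on the allocation is then necessary.

\begin{example} \label{ex:double}
Let $\alpha<1/2$ and $n+1=2m$, with $m\ge3$. The labels are a uniform random ordering of $m$ distinct labels and $m$ copies of one further label. The features are independent uniform variables, and all scores equal $x$. Then $M=m-1$ if the test label is new, and $M=m$ otherwise. Choose $a=(\alpha,0,0)$ in the first case and $a=(0,\alpha,0)$ in the second. In each case, the $p$-value of the true label is asymptotically uniform on $(0,1/2)$ and is compared with $\alpha$. The miscoverage of \eqref{eq:set} therefore tends to $2\alpha$.
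\end{example}

The allocation in this example detects which point was left out. To prevent this, we compute the levels after adding the test point.
For $y\in\Y_n\cup\{\joker\}$, let $D^{(y)}$ be the reference sample together with $(X_{n+1},y)$, where $\joker$ acts as a label that occurs nowhere else. Let $\mu^{(y)}$ be the fraction of singletons in $D^{(y)}$.

Call a possibly randomized allocation rule \emph{symmetric} if the law of its output is unchanged by reordering the sample or renaming the labels outside $\Y_0$. Let $a^{(y)}$ be its output on $D^{(y)}$, computed without access to the split. Omitting the superscript on $a$ and $b$, define the levels for candidate $y$ by
\begin{equation} \label{eq:levels}
b_0=\mu^{(y)}\wedge\max\{a_0,\ \alpha-1+\mu^{(y)}\},\qquad b_2=a_2\wedge(\alpha-b_0),\qquad b_1=\alpha-b_0-b_2 .
\end{equation}
Let $U$ be an independent uniform variable on $(0,1)$. Obtain $\tilde\psi_0$ and $\tilde q_k$ by multiplying the first term in the numerators of \eqref{eq:psi0} and \eqref{eq:psik} by $U$, and put $\tilde\psi_k=(1-\mu^{(y)})\tilde q_k$. At $x=X_{n+1}$, the modified set is
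\[
\tilde C(x)=\bigl\{y\in\Y_n:\tilde\psi_k(x,y)>b_k^{(y)}\text{ for }k=1,2\bigr\}\cup\bigl\{\joker:\tilde\psi_0(x)>b_0^{(\joker)}\bigr\}.
\]

\begin{theorem} \label{thm:exact}
If $Z_1,\ldots,Z_{n+1}$ are exchangeable and the allocation rule is symmetric, then
\[
1-\alpha\le\P{Y_{n+1}\in\tilde C(X_{n+1})}\le1-\alpha+\E{b_1\wedge b_2},
\]
where $b_1,b_2$ are the levels for the true label. In particular, the coverage equals $1-\alpha$ if the rule always returns $a_2=0$.
\end{theorem}

The scores are fitted once, but the allocation rule is evaluated for each candidate. This is cheap for rules based on label frequencies and expensive for cross-validation.

A pilot sample avoids that cost. Reserve a fixed subset of the data, choose the allocation and $\varrho$ from it in any way, and let $\Y_0$ be its set of labels. Given the pilot, the remaining points are exchangeable and the allocation is constant, so Theorem~\ref{thm:exact} applies. The pilot is lost only for calibration. It can still be used to train all three scores, and its labels are never absorbed into the joker.

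The same argument gives a finite-sample bound for the original adjustment.

\begin{proposition} \label{prop:fixed}
If $Z_1,\ldots,Z_{n+1}$ are exchangeable and $a$ is fixed, then
\[
\P{Y_{n+1}\notin\hat C_a(X_{n+1})}\le\alpha+\frac{4}{n+1}.
\]
This remains true if $\psi_2$ is replaced by any statistic $\psi_{\mathrm{seen}}$ with $\P{\psi_{\mathrm{seen}}\le a_2,\ Y_{n+1}\in\Y_n}\le a_2$.
\end{proposition}

Under selective splitting, the convergence and consistency conditions of \cite[Theorem~7]{xie} are therefore unnecessary.

\subsection{Training-Conditional Coverage for Arbitrary Allocations} \label{sec:arbitrary}

We now return to the unmodified set \eqref{eq:set} and show that Example~\ref{ex:double} has no i.i.d.\ analogue. To assess informativeness, we compare with the \emph{threshold rules}
\[
C_{t_0,t_1}(x)=\{y\in\Y_n:\hat s_1(x,y)<t_1\}\cup\{\joker:\hat s_0(x)<t_0\},\qquad t_0,t_1\in[-\infty,\infty],
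\]
whose thresholds may be chosen by an oracle that knows $P$. With $u=\log(e/\delta)/n\le1$, define
\begin{equation} \label{eq:eps}
\varepsilon=C\left\{\sqrt{\alpha u\Bigl(\log\frac e\alpha+\frac1\varrho\Bigr)}+u\Bigl(\log\frac eu+\frac1\varrho\Bigr)\right\}.
\end{equation}

\begin{theorem} \label{thm:main}
There is a universal constant $C$ in \eqref{eq:eps} such that, for i.i.d.\ data from any $P$, the following statements hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Every allocation $a$ satisfies $\err(\hat C_a)\le\alpha+\varepsilon$.
\item[(ii)] Every allocation with $a_2=0$ satisfies $\bigl|\err(\hat C_a)-\min\{\alpha,\ a_0+1-\mu\}\bigr|\le\varepsilon$.
\item[(iii)] For every threshold rule with $\err(C_{t_0,t_1})\le\alpha-\varepsilon$, there is an allocation with $a_2=0$ such that $\hat C_a(x)\subseteq C_{t_0,t_1}(x)$ for all $x$.
\end{enumerate}
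\end{theorem}

By part (i), the allocation may depend on the reference sample, the split, the fitted models, and the prediction sets themselves. Part (ii) shows that the budget is spent in full whenever $\mu\le1-\alpha$. Part (iii) implies that, for any loss that increases with the set, the best allocation does at least as well as the best threshold rule at level $\alpha-\varepsilon$.

For an infinitely exchangeable sequence, such as a sample from a Dirichlet process, de Finetti's theorem gives the same statements with $P$ the directing measure. Then $\err(\hat C_a)$ is the long-run error frequency on future test points.

\begin{corollary} \label{cor:main}
Suppose the data are i.i.d.\ or infinitely exchangeable.
\begin{enumerate}
\item[(i)] If $\hat a$ is any function of the reference sample, its split, and independent randomness, then
\[
\P{Y_{n+1}\notin\hat C_{\hat a}(X_{n+1})}\le\alpha+C\sqrt{\frac{\alpha\{\log(e/\alpha)+1/\varrho\}}{n}}+C\,\frac{\log(en)+1/\varrho}{n}.
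\]
\item[(ii)] Suppose $\varepsilon<\alpha$ and the method is run with budget $\alpha-\varepsilon$. With probability at least $1-\delta$, every allocation has $\err(\hat C_a)\le\alpha$, and every threshold rule with miscoverage at most $\alpha-2\varepsilon$ contains $\hat C_a$ for some $a$.
\end{enumerate}
\end{corollary}

\subsection{Optimality} \label{sec:lower}

For a fixed score and a known label space, $n$ calibration points give a training-conditional guarantee with slack of leading order $\sqrt{\alpha\log(1/\delta)/n}$ \cite{vovk2012}. The slack in \eqref{eq:eps} has an additional factor $\sqrt{\log(1/\alpha)}$. The next result shows that no method can avoid it.

\begin{theorem} \label{thm:lower}
Let $\alpha\le1/64$, $\delta\le1/16$ and $n\alpha\ge128\log(1/\alpha)\log(1/\delta)$. Take $\mathcal X=[0,1]$, $\Y=\{0,1,\ldots\}$ and $\Y_0=\emptyset$. Let $\hat C$ be any possibly randomized method with values in the subsets of $\Y_n\cup\{\joker\}$, such that $\P{\err(\hat C)\le\alpha}\ge1-\delta$ for i.i.d.\ data from every $P$.
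Then there is a $P$, with finitely many labels and with $X$ uniform and independent of $Y$, under which the following holds with probability at least $1/2$: $\mu\ge\alpha$ and
\[
P\bigl(Y\notin\Y_n,\ \joker\notin\hat C(X)\bigr)\le\alpha-\Delta,
\qquad \Delta=\frac1{500}\sqrt{\frac{\alpha\log(1/\alpha)\log(1/\delta)}{n}} .
\]
\end{theorem}

To compare this with Corollary~\ref{cor:main}(ii), take $\hat s_0(x)=x$ and $t_1=\infty$. These threshold rules err only by omitting the joker, and when $\mu\ge\alpha$ their miscoverage takes every value in $[0,\alpha]$. On the event in Theorem~\ref{thm:lower}, none of them with miscoverage above $\alpha-\Delta$ contains $\hat C$. Hence no method can achieve the conclusion of the corollary with a slack smaller than $\Delta$.

In the range of Theorem~\ref{thm:lower} we have $u\le\alpha/\log(1/\alpha)$, and so $u\log^2(e/u)\le C\alpha\log(1/\alpha)$. It follows that $\varepsilon$ and $\Delta$ agree throughout this range, up to a constant depending only on $\varrho$.

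The logarithm comes from labels with probability about $\log(1/\alpha)/n$. A fraction of order $\alpha$ of them is missed, and the sample does not reveal exactly how many. Each one carries $\log(1/\alpha)$ times the mass represented by a single observation.

\section{Discussion} \label{sec:discussion}

Data-driven allocation in open-set conformal classification admits two kinds of finite-sample guarantee. A symmetric rule or a pilot sample gives exact marginal coverage under exchangeability. For i.i.d.\ or infinitely exchangeable data, any rule is valid conditionally on the sample, up to a slack of optimal order.

Some limitations remain. The constant in \eqref{eq:eps} is not optimized, so Theorem~\ref{thm:exact} is the more useful result when a numerical guarantee is needed in a moderate sample. We treat selective splitting with $\varrho$ fixed or chosen from a pilot, whereas the experiments in \cite{xie} let $\varrho$ depend on $M$. Theorem~\ref{thm:main} concerns the test $\psi_2$, and does not address the tuning of weights in the combination $p$-value of \cite{xie}. Finally, our oracle uses the fitted scores, so the comparison measures the cost of calibration and says nothing about the quality of the models.

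\begin{thebibliography}{99}
\small

\bibitem{bates} S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano, and M.~Sesia. Testing for outliers with conformal p-values. \emph{Ann. Statist.}, 51:149--178, 2023.

\bibitem{benhamou} A.~Ben-Hamou, S.~Boucheron, and M.~I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. \emph{Bernoulli}, 23:249--287, 2017.

\bibitem{bertail} P.~Bertail and S.~Cl\'emen\c{c}on. Bernstein-type exponential inequalities in survey sampling: conditional Poisson sampling schemes. \emph{Bernoulli}, 25:3527--3554, 2019.

\bibitem{bian} M.~Bian and R.~F. Barber. Training-conditional coverage for distribution-free predictive inference. arXiv:2205.03647, 2022.

\bibitem{branden} P.~Br\"and\'en and J.~Jonasson. Negative dependence in sampling. \emph{Scand. J. Stat.}, 39:830--838, 2012.

\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 138:305--321, 2007.

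\bibitem{good} I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40:237--264, 1953.

\bibitem{joagdev} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295, 1983.

\bibitem{liangren} J.~Liang, Z.~Ren, and Y.~Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

\bibitem{liangbarber} R.~Liang and R.~F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295, 2023.

\bibitem{liangzhu} R.~Liang, W.~Zhu, and R.~F. Barber. Conformal prediction after efficiency-oriented model selection. Preprint, 2024.

\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{mcallester} D.~McAllester and L.~Ortiz. Concentration inequalities for the missing mass and for histogram rule error. \emph{J. Mach. Learn. Res.}, 4:895--911, 2003.

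\bibitem{mcdiarmid} C.~McDiarmid and B.~Reed. Concentration for self-bounding functions and an inequality of Talagrand. \emph{Random Structures Algorithms}, 29:549--557, 2006.

\bibitem{mourtada} J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.

\bibitem{noorani} S.~Noorani, S.~Kiyani, G.~Pappas, and H.~Hassani. Conformal prediction beyond the seen: a missing mass perspective for uncertainty quantification in generative models. arXiv:2506.05497, 2025.

\bibitem{rajaraman} N.~Rajaraman, A.~Thangaraj, and A.~T. Suresh. Minimax risk for missing mass estimation. arXiv:1705.05006, 2017.

\bibitem{sarkar} S.~Sarkar and A.~K. Kuchibhotla. Post-selection inference for conformal prediction: trading off coverage for precision. arXiv:2304.06158, 2023.

\bibitem{vovk2012} V.~Vovk. Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, pages 475--490, 2012.

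\bibitem{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{xie} T.~Xie, Y.~Zhou, Z.~Liang, S.~Favaro, and M.~Sesia. Conformal inference for open-set and imbalanced classification. arXiv:2510.13037, 2025. Numbering refers to the version containing the missing-mass adjustment.

\bibitem{cola} C.~Xu, Y.~Yu, H.~Ren, Z.~Wang, and C.~Zou. Aggregating conformal prediction sets via $\alpha$-allocation. arXiv:2511.12065, 2025.

\bibitem{yang} Y.~Yang and A.~K. Kuchibhotla. Selection and aggregation of conformal prediction sets. \emph{J. Amer. Statist. Assoc.}, 120:435--447, 2025.

\end{thebibliography}

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}

\section{Mathematical Proofs} \label{app:proofs}

The symbol $\lesssim$ hides a universal constant. For a parameter $r\ge1$, ``with high probability'' means with probability at least $1-C_1e^{-r}$, for a universal $C_1\ge1$. It suffices to prove Theorems~\ref{thm:new} and~\ref{thm:seen} with high probability for $r\in[1,n]$, with $r/n$ in place of $u$. Indeed, one then takes $r=\log(e/\delta)+\log C_1$. If this exceeds $n$, then $u\gtrsim1$ and the claims are trivial for large $C$.

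For $p,q\ge0$, write $p\sim_h q$ if $|\sqrt p-\sqrt q|\lesssim\sqrt h$. This is equivalent to $|p-q|\lesssim\sqrt{qh}+h$. The relation is symmetric and, up to constants, transitive.

\subsection{Auxiliary Concentration Lemmas}

We use two published results.
\begin{enumerate}
\item[(F1)] Multinomial counts are negatively associated \cite{joagdev}. So are the inclusion indicators of a random $m$-element subset of a finite set, drawn with probability proportional to the product of given positive weights \cite{joagdev,branden}. Negatively associated variables $\xi_y$ are negatively correlated, and $\mathbb E\prod_y g_y(\xi_y)\le\prod_y\mathbb E\,g_y(\xi_y)$ if the $g_y\ge0$ are all nondecreasing or all nonincreasing.
\item[(F2)] Let $g\ge0$ be a function of independent variables, and let $g_i$ be functions that do not involve the $i$-th variable. If $0\le g-g_i\le1$ and $\sum_i(g-g_i)\le2g$, then $\P{|g-\mathbb Eg|\ge t}\le2\exp\{-t^2/(4\mathbb Eg+4t)\}$ for $t>0$ \cite{mcdiarmid}.
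\end{enumerate}

Say that $W$ has \emph{variance factor} $v$ if $\log\mathbb Ee^{\theta W}\le8\theta^2v$ for $|\theta|\le1/8$. Chernoff's bound with $|\theta|=\min\{1/8,\sqrt{r/(8v)}\}$ then gives
\begin{equation} \label{eq:chernoff}
\P{|W|>6\sqrt{vr}+16r}\le2e^{-r}.
\end{equation}
Consider a sum of $[0,1]$-valued functions of separate negatively associated variables, all monotone in the same direction. By (F1) and $e^s\le1+s+s^2$ for $|s|\le1$, the centered sum has variance factor equal to the sum of the variances of its terms. This is at most the mean of the sum.

\begin{lemma} \label{lem:chain}
Let $Q$ be a fixed atomless measure on $\mathbb R$ with total mass $v<\infty$. Let $V$ be a random finite signed measure such that $V+Q\ge0$, and such that $V(I)$ has variance factor $Q(I)$ for every interval $I$. Then, with probability at least $1-3e^{-r}$,
\[
\sup_t|V([t,\infty))|\lesssim\sqrt{vr}+r .
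\]
\end{lemma}

\begin{proof}
This is a standard dyadic argument. Let $J$ be the least nonnegative integer with $2^J\ge\sqrt{v/r}$. For $j=0,\ldots,J$, take nested partitions of $\mathbb R$ into $2^j$ intervals of equal $Q$-mass. Apply \eqref{eq:chernoff} to each interval of level $j$, with $r+2j$ in place of $r$. The total failure probability is at most $\sum_j2^{j+1}e^{-r-2j}\le3e^{-r}$.

A half-line made of level-$J$ intervals is a disjoint union of at most one interval from each level. On the good event, its $V$-measure is thus bounded in absolute value by
\[
\sum_{j=0}^J\Bigl\{6\sqrt{v2^{-j}(r+2j)}+16(r+2j)\Bigr\}\lesssim\sqrt{vr}+r2^J\lesssim\sqrt{vr}+r .
\]
Any $[t,\infty)$ lies between two such half-lines $H\subseteq H'$ that differ by one interval. Since $V\ge-Q$,
\[
V(H)-v2^{-J}\le V([t,\infty))\le V(H')+v2^{-J}.
\]
Finally, $v2^{-J}\le\sqrt{vr}$.
\end{proof}

\paragraph{Reduction to finitely many labels.}
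For Theorem~\ref{thm:new} and Lemma~\ref{lem:counts}(i) below, we may assume that $\Y$ is finite. To see this, take refining finite partitions of $\Y$ that separate points and in which each element of $\Y_0$ is a cell. Use the cell of $Y$ as the label and $(X,Y)$ as the feature, so that the algorithms can still read the original labels.
With probability tending to one along the sequence, distinct observed labels occupy distinct cells, and then $\mathcal S$, $\hat s_0$ and $\hat G_0$ are unchanged. On this event, $\mu$ and $G_0$ change by at most the $P$-probability that $Y\notin\Y_n$ shares a cell with a member of $\Y_n$. This tends to zero almost surely. The bounds therefore pass to the limit, with an additional error $1/n$ that is absorbed in the constants.

For finite $\Y$, let $p_y=P(Y=y)$ and $\lambda_y=np_y$, and discard labels with $p_y=0$. For $L\subseteq\Y\setminus\Y_0$, put
\[
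m_L=\sum_{y\in L}\I{N_y=1},\qquad T_L=\sum_{y\in L}\lambda_y\I{N_y=0}.
\]
The next lemma collects scalar bounds of the type found in \cite{mcallester,benhamou}.

\begin{lemma} \label{lem:counts}
Each of the following holds with high probability.
\begin{enumerate}
\item[(i)] $n(1-\mu)\sim_r n-M$.
\item[(ii)] If $b\ge1$ and $\lambda_y\le b$ on the fixed set $L$, then $m_L\sim_r\mathbb Em_L$ and $T_L\sim_{br}m_L$.
\item[(iii)] If $r\le n$ and $\lambda_y\ge2\log(en/r)$ on the fixed set $L$, then $m_L+T_L\le6r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\notin\Y_0$, let
\[
\pi_y=\P{N_y=0}=(1-p_y)^n,\qquad \zeta_y=\P{N_y=1}=\lambda_y(1-p_y)^{n-1}\le\lambda_ye^{1-\lambda_y}.
\]
Since $\zeta_y-\lambda_y\pi_y=p_y\zeta_y\le p_y$, every $L$ satisfies
\begin{equation} \label{eq:means}
0\le\mathbb Em_L-\mathbb ET_L\le1 .
\end{equation}

For (i), take $L=\Y\setminus\Y_0$, so that $T_L=n\mu$ and $m_L=M$. For $|\theta|\le1/2$, the centered version of $\lambda_y\I{N_y=0}$ has log moment generating function at most
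\[
\tfrac12\theta^2\lambda_y^2\pi_y(1-\pi_y)e^{\lambda_y/2}\le\theta^2\lambda_y(1-\pi_y),
\]
because $\pi_y\le e^{-\lambda_y}$. These terms sum to at most $\theta^2\E{n(1-\mu)}$. By (F1) and \eqref{eq:chernoff}, $n(1-\mu)\sim_r\E{n(1-\mu)}$.
Next, let $g=(n-M)/2$ be half the number of non-singletons, and let $g_i$ be the same quantity after deleting point $i$. Then $0\le g-g_i\le\I{i\notin\mathcal S}$, so (F2) gives $n-M\sim_r\E{n-M}$. Now use \eqref{eq:means}.

For (ii), write $m_L=\sum_{y\in L}\I{N_y\ge1}-\sum_{y\in L}\I{N_y\ge2}$. The first indicator has variance $\pi_y(1-\pi_y)\le\lambda_y\pi_y\le\zeta_y$. The second has variance at most $(\pi_y+\zeta_y)(1-\pi_y)\le2\zeta_y$. Both centered sums thus have variance factor $2\mathbb Em_L$, and $m_L\sim_r\mathbb Em_L$ follows. Also, $(T_L-\mathbb ET_L)/b$ has variance factor $\mathbb ET_L/b$, so $T_L\sim_{br}\mathbb ET_L$. Again use \eqref{eq:means}.

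For (iii), $m_L+T_L\le R:=\sum_{y\in L}\lambda_y\I{N_y\le1}$, and $\pi_y+\zeta_y\le4\lambda_ye^{-\lambda_y}$ on $L$. By (F1),
\[
\log\mathbb Ee^{R/2}\le\sum_{y\in L}4\lambda_ye^{-\lambda_y/2}\le4n\cdot\frac{r}{en}\le2r .
\]
Markov's inequality gives $\P{R>6r}\le e^{-r}$.
\end{proof}

\subsection{Testing for a New Label}

For $L\subseteq\Y\setminus\Y_0$, define random measures on $\mathbb R$ by
\[
A_L(I)=\sum_{i\in\mathcal S}\I{Y_i\in L,\ \hat s_0(X_i)\in I},\qquad
B_L(I)=nP\bigl(Y\in L\setminus\Y_n,\ \hat s_0(X)\in I\bigr).
\]
Their total masses are $m_L$ and $T_L$. We write $A_L(t)$ and $B_L(t)$ for their values on $[t,\infty)$, allowing $t=-\infty$.

\begin{lemma} \label{lem:shell}
Fix $b\ge1$, $k\ge r$, and a set $L$ on which $\lambda_y\le b$. With high probability, there is $t_0\in[-\infty,\infty)$ such that
\[
\sup_{t\ge t_0}|A_L(t)-B_L(t)|\lesssim\sqrt{bkr}+br,
\]
and either $t_0=-\infty$ or $A_L(t_0)>k$.
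\end{lemma}

\begin{proof}
We drop the subscript $L$ from $A,B,m,T$.

\emph{Conditioning.} Let $\mathcal S_L=\{i\in\mathcal S:Y_i\in L\}$, and let $\mathcal R$ be generated by $\mathcal S_L$ and $(Z_i)_{i\in[n]\setminus\mathcal S_L}$. Let $L'$ consist of the labels in $L$ that do not occur outside $\mathcal S_L$. Then $m$, $L'$ and $\hat s_0$ are $\mathcal R$-measurable.
Given $\mathcal R$, the points in $\mathcal S_L$ are $m$ independent draws from $P$, conditioned to have distinct labels in $L'$. Their label set is therefore an $m$-element subset of $L'$, drawn with probability proportional to $\prod p_y$. By (F1), its indicators $\xi_y$ are negatively associated. Given these labels, the features are independent with laws $P_{X\mid Y=y}$.

Let $\bar A=\E{A\mid\mathcal R}$ and $\bar B=\E{B\mid\mathcal R}$. Both are absolutely continuous with respect to the law of $\hat s_0(X)$ under $P$, and hence atomless.

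\emph{Fluctuations.} Fix an interval $I$, and let $f_y=P(\hat s_0(X)\in I\mid Y=y)$. For every real $\theta$, (F1) gives
\[
\E{e^{\theta A(I)}\mid\mathcal R}=\mathbb E\Bigl[\prod_{y\in L'}\{1+\xi_yf_y(e^\theta-1)\}\Bigm|\mathcal R\Bigr]\le\exp\{\bar A(I)(e^\theta-1)\}.
\]
Thus $(A-\bar A)(I)$ has conditional variance factor $\bar A(I)$. Likewise, $B(I)/b=\sum_{y\in L'}(1-\xi_y)\lambda_yf_y/b$ has terms in $[0,1]$. So $(B-\bar B)(I)/b$ has conditional variance factor $\bar B(I)/b$.

\emph{Bias.} Let $Z=(X,Y)$ be a fresh point. Given $\mathcal R$ and the event $\{Y\in L\setminus\Y_n\}$, the points in $\mathcal S_L$ together with $Z$ are $m+1$ independent draws conditioned to have distinct labels in $L'$. They are exchangeable. Swapping $Z$ with each $Z_i$, $i\in\mathcal S_L$, and summing over $i$ gives
\begin{equation} \label{eq:swap}
\E{A(I)\,T\mid\mathcal R}=m\,\bar B(I).
\end{equation}
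Put $\kappa^2=\E{(T-m)^2\mid\mathcal R}$. If $m\ge1$, then \eqref{eq:swap}, the Cauchy--Schwarz inequality and $A(I)^2\le mA(I)$ yield
\[
|\bar B(I)-\bar A(I)|=\frac1m\bigl|\E{A(I)(T-m)\mid\mathcal R}\bigr|\le\kappa\sqrt{\bar A(I)/m}.
\]
If $m=0$, the left side is at most $\kappa$.

Let $\bar T=\E{T\mid\mathcal R}$. By negative correlation, $\kappa^2\le b\bar T+(\bar T-m)^2$. With high probability, $T\sim_{br}\bar T$ by the preceding step, and $T\sim_{br}m$ by Lemma~\ref{lem:counts}(ii). Then $\bar T\sim_{br}m$, and so $\kappa\lesssim\sqrt{bmr}+br$. Since $\bar A(I)\le m$, we obtain, for all intervals at once,
\begin{equation} \label{eq:bias}
|\bar B(I)-\bar A(I)|\lesssim\sqrt{b\bar A(I)r}+br .
\end{equation}

\emph{Localization.} If $m\le100k$, let $t_0=-\infty$. Otherwise let $t_0$ be the largest solution of $\bar A(t_0)=100k$. This choice is $\mathcal R$-measurable. In the second case, \eqref{eq:chernoff} gives $A(t_0)\ge100k-60k-16k>k$ with high probability.
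In both cases $\bar A(t_0)\le100k$, and \eqref{eq:bias} gives $\bar B(t_0)\lesssim k+br$.

Now apply Lemma~\ref{lem:chain} given $\mathcal R$, with all measures restricted to $[t_0,\infty)$. Use first $(V,Q)=(A-\bar A,\bar A)$ and then $(V,Q)=((B-\bar B)/b,\bar B/b)$. With high probability,
\[
\sup_{t\ge t_0}|A(t)-\bar A(t)|\lesssim\sqrt{kr}+r,\qquad
\sup_{t\ge t_0}|B(t)-\bar B(t)|\lesssim\sqrt{b\bar B(t_0)r}+br .
\]
Adding these bounds to \eqref{eq:bias} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
Let $\alpha'=\max\{\alpha,r/n\}$, $\ell=\log(e/\alpha')$ and $b_j=2^j\ell$. Let $J$ be the least integer with $b_J\ge2\log(en/r)$. Since $\ell\le\log(en/r)$, we have $J\ge1$ and $b_J\le4\log(en/r)$. Partition $\Y\setminus\Y_0$ into
\[
L_0=\{\lambda_y\le b_0\},\qquad L_j=\{b_{j-1}<\lambda_y\le b_j\}\quad(1\le j\le J),\qquad L_\infty=\{\lambda_y>b_J\}.
\]
Then $n(\hat G_0-G_0)$ is the sum of $A_L-B_L$ over these sets.

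For $L_0$, apply Lemma~\ref{lem:shell} with $k=n\alpha'$. This gives a threshold $t_0$ above which the contribution is $\lesssim\sqrt{n\alpha'\ell r}+\ell r$. For $L_\infty$, Lemma~\ref{lem:counts}(iii) bounds the contribution by $6r$ at every $t$.

For $1\le j\le J$, use the parameter $r_j=r+\min\{j,J-j\}$, for which $\sum_je^{-r_j}\le4e^{-r}$. Since $\mathbb Em_{L_j}\le ne^{1-b_j/2}$, Lemma~\ref{lem:counts}(ii) gives
\[
m_{L_j}\le k_j:=C(ne^{-b_j/2}+r_j).
\]
Apply Lemma~\ref{lem:shell} with $k=k_j$. As $A_{L_j}$ cannot exceed $k_j$, the resulting bound holds at every $t$.
Because $\ell\ge1$, we have $e^{-b_j/2}\le\alpha'\exp(-2^{j-1})$. These sets therefore contribute at most a constant times
\begin{align*}
\sum_{j=1}^J\Bigl\{\sqrt{nb_je^{-b_j/2}r_j}+b_jr_j\Bigr\}
&\le\sqrt{n\alpha'\ell r}\sum_{j\ge1}\sqrt{2^j(1+j)\exp(-2^{j-1})}+b_J\sum_{i\ge0}2^{-i}(r+i)\\
&\lesssim\sqrt{n\alpha'\ell r}+r\log(en/r).
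\end{align*}

Write $u=r/n$. Since $\sqrt{\alpha'\ell u}\le\sqrt{\alpha u\log(e/\alpha)}+u\log(e/u)$, we have shown that $|\hat G_0(t)-G_0(t)|\le\eta$ for all $t\ge t_0$, with high probability. If $t<t_0$, then $t_0$ is finite, so
\[
\hat G_0(t)\ge\hat G_0(t_0)>\alpha,\qquad G_0(t)\ge G_0(t_0)>\alpha-\eta .
\]
Hence $\hat G_0(t)\approx_\eta G_0(t)$ for all $t\ge-\infty$.
Finally, $\{1+n\hat G_0(t)\}/(n+1)$ lies between $\hat G_0(t)$ and $\hat G_0(t)+1/n$. It equals $\psi_0(x)$ at $t=\hat s_0(x)$ and $\hat\mu$ at $t=-\infty$. The other two claims follow after enlarging $C$.
\end{proof}

\subsection{Testing an Observed Label under Selective Splitting}

For a sample $D$ divided into training and calibration parts, let $M(D)$ be its number of singletons, and define
\[
h(D)=(1-\varrho)^{-M(D)}\,\I{\text{no calibration point of $D$ is a singleton}}.
\]
Given $n$ data points, selective splitting produces a specified division $D$ with $c$ calibration points with probability $\varrho^c(1-\varrho)^{n-c}h(D)$. Let $D_{-j}$ denote $D$ with point $j$ deleted.

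\begin{lemma} \label{lem:delete}
Let $j$ be a calibration point of $D$ that is not a singleton. Then
\[
h(D_{-j})=h(D)\,\omega_j(D),
\qquad
\omega_j(D)+\sum_{i\ne j}|\omega_i(D)-\omega_i(D_{-j})|\le3,
\]
where the sum runs over calibration points.
\end{lemma}

\begin{proof}
Suppose the label of $j$ has frequency at least three. Then $\omega_j=1$, and deleting $j$ leaves the singletons unchanged. Other weights change only if the frequency is exactly three. In that case at most two of them change, each from $1$ to a value in $[0,2]$.

If the frequency is two, deleting $j$ turns the other copy into a singleton. This multiplies $h$ by $1/(1-\varrho)$ if that copy is a training point, and by $0$ otherwise, in agreement with \eqref{eq:omega}. Here $\omega_j\le2$, and no other weight changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seen}]
Fix $k\in\{1,2\}$. Let $D$ be the divided reference sample, and write
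\[
\omega_j=\omega_j(D),\quad c=|\Dcal|,\quad \Omega=\sum_{j\in\Dcal}\omega_j\le2c,\quad \sigma=1-\mu,\quad \hat\sigma=1-\hat\mu=\frac{n-M}{n+1},\quad u=\frac rn .
\]
By Lemma~\ref{lem:counts}(i), $\sigma\sim_u\hat\sigma$ with high probability.

\emph{Size of the calibration set.} Let $K$ be a large universal constant. If $\varrho(n-M)\le Kr$, then $\psi_k\le\hat\sigma\lesssim u/\varrho$ and $G_k\le\sigma\lesssim u/\varrho$, and the claim holds.

Consider the complementary event. Given the labels, $c$ and $\Omega$ are each a sum of independent variables in $[0,2]$, with total mean $\varrho(n-M)$. For $\Omega$, this is because a label of frequency two contributes $1/(1-\varrho)$ with probability $2\varrho(1-\varrho)$, while every other non-singleton contributes a Bernoulli$(\varrho)$ variable. If $K$ is large enough, then outside an event of probability $4e^{-r}$ we have $c\le2\varrho(n-M)$ and $\Omega\ge\varrho(n-M)/2$. Consequently,
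\begin{equation} \label{eq:sizes}
c\lesssim\varrho n(\sigma+u),\qquad \hat\sigma/\Omega\le2/(\varrho n).
\end{equation}

\emph{A conditional identity.} Given the set $\Dcal\ne\emptyset$ and the training points, the calibration points have density proportional to $h(D)$ with respect to $P^c$. Under this law, every calibration label is almost surely an atom of the label distribution, so $\Y_n$ takes countably many values.
Condition also on $\Y_n=\mathcal V$, and write $\mathbb E_*$ for the resulting expectation. Now $\hat s_k$, $c$, $\sigma$ and $\nu=P(\cdot\mid Y\in\mathcal V)$ are fixed. The density of the calibration points with respect to $\nu^c$ is proportional to
\[
h_{\mathcal V}(D)=h(D)\,\I{\text{every label in $\mathcal V\setminus\Y_0$ occurs in $D$}}.
\]
We have $h_{\mathcal V}(D)\,\omega_j(D)=h_{\mathcal V}(D_{-j})$. This follows from Lemma~\ref{lem:delete} if $j$ is not a singleton, and both sides vanish if it is. The right side does not involve $Z_j$. Integrating out $Z_j$ shows that, for bounded $\phi$ and $g$ with $\int\phi\,d\nu=0$,
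\begin{equation} \label{eq:stein}
\mathbb E_*[\omega_j\,\phi(Z_j)\,g(D_{-j})]=0 .
\end{equation}

\emph{Concentration.} Let $F$ be the law of $\hat s_k$ under $\nu$, and define
\[
V(I)=\sum_{j\in\Dcal}\omega_j\,\phi_I(Z_j),\qquad \phi_I(z)=\I{\hat s_k(z)\in I}-F(I).
\]
Fix an interval $I$. Let $W=V(I)$, and let $W_{-j}$ be the same sum computed from $D_{-j}$, with $F$ unchanged. By Lemma~\ref{lem:delete}, $|W-W_{-j}|\le3$. Put $\Phi(\theta)=\mathbb E_*e^{\theta W}$. By \eqref{eq:stein},
\[
\Phi'(\theta)=\mathbb E_*\sum_j\omega_j\phi_I(Z_j)\bigl(e^{\theta W}-e^{\theta W_{-j}}\bigr).
\]
For $|\theta|\le1/8$, the last factor is at most $(e^{3|\theta|}-1)e^{\theta W}\le4|\theta|e^{\theta W}$ in absolute value. Also $|\phi_I|\le\phi_I+2F(I)$, so $\sum_j\omega_j|\phi_I(Z_j)|\le W+4cF(I)$. Therefore
\[
|\Phi'(\theta)|\le4|\theta|\{\Phi'(\theta)+4cF(I)\Phi(\theta)\}\le\tfrac12|\Phi'(\theta)|+16|\theta|cF(I)\Phi(\theta).
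\]
Rearranging and integrating gives $\log\Phi(\theta)\le16\theta^2cF(I)$. Thus $V(I)$ has variance factor $Q(I)$, where $Q=2cF$. Moreover $V+Q\ge0$, because $\Omega\le2c$.

\emph{Conclusion.} Let $\alpha'=2\alpha+K'u/\varrho$, with $K'$ chosen below, and let $\beta=1\wedge(\alpha'/\sigma)$. Apply Lemma~\ref{lem:chain} conditionally, restricting $V$ and $Q$ to the largest upper half-line of $F$-mass $\beta$. Define
\[
\hat G_k(t)=\frac{\hat\sigma}{\Omega}\sum_{j\in\Dcal}\omega_j\I{\hat s_k(Z_j)\ge t},
\]
and note that $G_k(t)=\sigma F([t,\infty))$. With high probability, \eqref{eq:sizes} gives, for all $t$ with $G_k(t)\le\alpha'$,
\begin{align*}
|\hat G_k(t)-G_k(t)|
&\le\frac{\hat\sigma}{\Omega}|V([t,\infty))|+\beta|\hat\sigma-\sigma|\\
&\lesssim\frac{\sqrt{c\beta r}+r}{\varrho n}+\beta(\sqrt{\sigma u}+u)
\lesssim\sqrt{\frac{\alpha'u}{\varrho}}+\frac u\varrho .
\end{align*}

Next apply Lemma~\ref{lem:delete} to the point added in \eqref{eq:psik}. It shows that the numerator and the denominator of $q_k(x,y)$ are within $3$ of $\sum_j\omega_j\I{\hat s_k(Z_j)\ge\hat s_k(x,y)}$ and $\Omega$, respectively. Hence
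\[
|\psi_k(x,y)-\hat G_k(\hat s_k(x,y))|\le6\hat\sigma/\Omega\lesssim u/\varrho .
\]
Write $p=G_k(\hat s_k(x,y))$. If $p\le\alpha'$, we have shown that
\[
|\psi_k(x,y)-p|\le\eta':=C\bigl(\sqrt{\alpha'u/\varrho}+u/\varrho\bigr),
\]
where $C$ does not depend on $K'$. If $p>\alpha'$, compare with a threshold at which $G_k=\alpha'$. Monotonicity of $\hat G_k$ then gives $\psi_k(x,y)\ge\alpha'-\eta'$.
Choose the universal constant $K'$ so large that $\eta'<\alpha'/2$. In the second case, both $\psi_k(x,y)$ and $p$ then exceed $\alpha$. Since $\eta'\lesssim\sqrt{\alpha u/\varrho}+u/\varrho$, a union bound over $k$ completes the proof.
\end{proof}

\subsection{Exact Coverage under Exchangeability}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Condition on the multiset $\mathcal B$ of all $n+1$ points, and enumerate its elements. The index $J$ of the test point is then uniform. Let $\mu^+$ be the fraction of singletons in $\mathcal B$, which is the value of $\mu^{(y)}$ at the true label. The test label is new exactly when $J$ is a singleton of $\mathcal B$.
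By symmetry of the rule, the allocation at the true label is conditionally independent of $J$, the split and $U$. We condition on it too, so that $b_0,b_1,b_2$ are constants. Write $\mathbb P_*$ for the conditional probability.

\emph{New labels.} If $J$ is a singleton, then $\hat s_0$ is fitted on the non-singletons of $\mathcal B$, whichever singleton $J$ is. The rank of the test score among the singletons is thus uniform. Hence $\tilde\psi_0$ is uniform on $(0,\mu^+)$ given that the label is new, and
\begin{equation} \label{eq:exact0}
\mathbb P_*[\tilde\psi_0\le b,\ Y_{n+1}\notin\Y_n]=b\wedge\mu^+,\qquad b\ge0 .
\end{equation}

\emph{Observed labels.} This step is an exact form of \cite[Lemma~A6(iii)]{xie}. For a subset $\mathcal T$ of the elements of $\mathcal B$, let $D$ be $\mathcal B$ with training part $\mathcal T$ and all other points in the calibration part. For a non-singleton $j\notin\mathcal T$, Lemma~\ref{lem:delete} gives
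\[
\mathbb P_*[J=j,\ \text{training set}=\mathcal T]
=\frac{\varrho^{n-|\mathcal T|}(1-\varrho)^{|\mathcal T|}}{n+1}\,h(D_{-j})
=\frac{\varrho^{n-|\mathcal T|}(1-\varrho)^{|\mathcal T|}h(D)}{n+1}\,\omega_j(D).
\]
Given $\mathcal T$ and $\{Y_{n+1}\in\Y_n\}$, the scores $\hat s_1,\hat s_2$ are therefore fixed, and $J=j$ with probability proportional to $\omega_j(D)$. These are the weights in \eqref{eq:psik} at the true label. Given $J=j$, the variable $\tilde q_k$ is uniform on an interval whose length is the probability of $j$, and these intervals partition $(0,1)$. So $\tilde q_k$ is uniform on $(0,1)$, and
\begin{equation} \label{eq:exactk}
\mathbb P_*[\tilde\psi_k\le b,\ Y_{n+1}\in\Y_n]=b\wedge(1-\mu^+),\qquad b\ge0,\quad k=1,2 .
\end{equation}

\emph{Summation.} By \eqref{eq:levels}, the levels are nonnegative and sum to $\alpha$, with $b_0\le\mu^+$ and $b_1+b_2\le1-\mu^+$. The three tests thus err with probabilities exactly $b_0$, $b_1$ and $b_2$. The first error is disjoint from the other two. The conditional miscoverage therefore lies between $b_0+\max\{b_1,b_2\}=\alpha-(b_1\wedge b_2)$ and $\alpha$. Taking expectations completes the proof.
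\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Use the same conditioning. Since $\psi_0\ge\tilde\psi_0$, \eqref{eq:exact0} bounds the error on new labels by $a_0\wedge\mu^+$.
If $Y_{n+1}\in\Y_n$, then $\mathcal B$ has $M$ or $M-1$ singletons, so $\mu^+\le\hat\mu\le\mu^++2/(n+1)$. Hence $\psi_k\ge\tilde\psi_k-2/(n+1)$, and the level for $\psi_1$ is at most $\alpha-(a_0\wedge\mu^+)-a_2$.
By \eqref{eq:exactk}, the two remaining errors have probabilities at most
\[
\alpha-(a_0\wedge\mu^+)-a_2+\frac2{n+1}\qquad\text{and}\qquad a_2+\frac2{n+1}.
\]
Add the three bounds and take expectations. If $\psi_{\mathrm{seen}}$ replaces $\psi_2$, the last error has probability at most $a_2$ by assumption.
\end{proof}

\subsection{Training-Conditional Coverage for Arbitrary Allocations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By a union bound, after enlarging the constants, the conclusions of Theorems~\ref{thm:new} and~\ref{thm:seen} hold together with probability at least $1-\delta$, with a common $\eta\le\varepsilon/4$. Work on this event, which does not depend on the allocation.

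Since the scores have continuous laws, for all $b\ge0$,
\[
P\bigl(G_0(\hat s_0(X))\le b,\ Y\notin\Y_n\bigr)=b\wedge\mu,\qquad
P\bigl(G_k(\hat s_k(X,Y))\le b,\ Y\in\Y_n\bigr)=b\wedge(1-\mu).
\]
Define $e_0(b)=P(\psi_0(X)\le b,\ Y\notin\Y_n)$ and $e_k(b)=P(Y\in\Y_n,\ \psi_k(X,Y)\le b)$. By \eqref{eq:sandwich}, for all $b\in[0,\alpha]$,
\[
|e_0(b)-b\wedge\mu|\le\eta,\qquad |e_k(b)-b\wedge(1-\mu)|\le\eta,\qquad |b\wedge\hat\mu-b\wedge\mu|\le\eta .
\]
For any allocation, the level $b_1=\alpha-(a_0\wedge\hat\mu)-a_2$ belongs to $[0,\alpha]$ and is within $\eta$ of $\alpha-(a_0\wedge\mu)-a_2$. Moreover,
\[
e_0(a_0)+e_1(b_1)\le\err(\hat C_a)\le e_0(a_0)+e_1(b_1)+e_2(a_2).
\]
The right side is at most $\alpha+4\eta$, which proves (i). If $a_2=0$, both sides are within $4\eta$ of
\[
(a_0\wedge\mu)+\min\{\alpha-(a_0\wedge\mu),\ 1-\mu\}=\min\{\alpha,\ a_0+1-\mu\},
\]
which proves (ii).

For (iii), note that $\err(C_{t_0,t_1})=G_0(t_0)+G_1(t_1)$. Take $a_0=G_0(t_0)+\eta\le\alpha$ and $a_2=0$, so that $b_1\ge\alpha-a_0\ge G_1(t_1)+\eta$.
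If $\hat s_0(x)\ge t_0$, then $G_0(\hat s_0(x))\le a_0-\eta$, and \eqref{eq:sandwich} gives $\psi_0(x)\le a_0$. Likewise, $\hat s_1(x,y)\ge t_1$ implies $\psi_1(x,y)\le b_1$. Thus $\hat C_a(x)$ excludes everything that $C_{t_0,t_1}(x)$ excludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By conditioning on the directing measure, we may assume that the data are i.i.d.
For (i), let $\varepsilon_1$ be the value of \eqref{eq:eps} at $u=1/n$. For $r\in[1,n]$, its value at $u=r/n$ is at most $r\varepsilon_1$. Hence
\[
\P{\err(\hat C_{\hat a})>\alpha+r\varepsilon_1}\le e^{1-r}.
\]
For $r>n$ this probability is zero, since we may take $C\ge1$. Integrating gives $\mathbb E\,\err(\hat C_{\hat a})\le\alpha+2\varepsilon_1$, and the left side is the marginal miscoverage.

For (ii), apply Theorem~\ref{thm:main} with budget $\alpha-\varepsilon$, noting that \eqref{eq:eps} is increasing in $\alpha$.
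\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Put
\[
r=\log\frac1\delta,\qquad \ell=\log\frac1{8\alpha},\qquad p=1-e^{-\ell/n},\qquad K=\Bigl\lfloor\frac1{2p}\Bigr\rfloor,\qquad v=8\alpha K,\qquad d=\Bigl\lfloor\frac{\sqrt{vr}}{16}\Bigr\rfloor .
\]
The assumptions give $\frac12\log(1/\alpha)\le\ell\le n\alpha/128$, and hence
\[
\frac{\ell}{2n}\le p\le\frac\ell n,\qquad \frac14\le Kp\le\frac12,\qquad 2\alpha\le vp\le4\alpha,\qquad v\ge256r,\qquad \frac{\sqrt{vr}}{32}\le d\le v .
\]
In particular, $dp\le1/16$. Let $P_1$ give probability $p$ to each of the labels $1,\ldots,K+d$, and the remaining mass to label $0$. For a $K$-element subset $L$ of $[K+d]$, let $P_L$ give probability $p$ to each label in $L$, and the remaining mass to label $0$. In all cases $X$ is uniform and independent of $Y$.
Let $\mathbb P_1$ be the law of the reference sample and the method's random seed under $P_1$. Let $\mathbb P_0$ be the corresponding law under $P_L$, averaged over a uniformly chosen $L$.

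Let $k$ be the number of distinct nonzero labels observed, and put $W=K-k$. Under $\mathbb P_0$, $W$ counts the unseen labels of $L$. It has mean $K(1-p)^n=v$ and, by negative correlation, variance at most $v$. By Chebyshev's inequality, the event
\[
\mathcal E=\bigl\{|W-v|\le4\sqrt v,\ \ |N_0-n(1-Kp)|\le2\sqrt n\bigr\}
\]
has $\mathbb P_0[\mathcal E]\ge7/8$. On $\mathcal E$, label $0$ is observed and $3v/4\le W\le5v/4$. The missing mass under $P_L$ is then $\mu=Wp\ge\alpha$.

\emph{Likelihood ratio.} A uniformly chosen $L$ contains $k$ given labels with probability
\[
\frac{K(K-1)\cdots(K-k+1)}{(K+d)(K+d-1)\cdots(K+d-k+1)}=\prod_{i=1}^d\frac{W+i}{K+i}.
\]
With $\tau=dp/(1-Kp)\le1/8$, it follows that on $\mathcal E$
\[
\Lambda:=\frac{d\mathbb P_1}{d\mathbb P_0}=(1-\tau)^{N_0}\prod_{i=1}^d\frac{K+i}{W+i}.
\]
Since $K/v=e^\ell$, the logarithm of the product is at least
\[
d\log\frac K{W+d}\ge d\ell-\frac{d(4\sqrt v+d)}{v}\ge d\ell-\frac{\sqrt r}4-\frac r{256}.
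\]
Because $\alpha\ell\le1/16$, we have $n\tau^2\le4nd^2p^2\le r(vp)(np)/64\le r/256$. Using $\log(1-\tau)\ge-\tau-\tau^2$ and $np\le\ell$, we get
\[
N_0\log(1-\tau)\ge-ndp-2\sqrt n\,\tau-n\tau^2\ge-d\ell-\frac{\sqrt r}8-\frac r{256}.
\]
Therefore $\Lambda\ge e^{-r/2}=\sqrt\delta$ on $\mathcal E$.

\emph{Conclusion.} Let $\varphi$ be the Lebesgue measure of $\{x\in[0,1]:\joker\notin\hat C(x)\}$, and let $\mathcal F=\{\varphi(W+d)p>\alpha\}$. Under $P_1$ there are $W+d$ unseen nonzero labels, so $\mathcal F$ implies $\err(\hat C)>\alpha$. Hence $\mathbb P_1[\mathcal F]\le\delta$, and
\[
\mathbb P_0[\mathcal E\cap\mathcal F]\le\delta^{-1/2}\,\mathbb P_1[\mathcal F]\le\sqrt\delta\le1/4 .
\]
Thus $\mathcal E\setminus\mathcal F$ has probability at least $5/8$ under $\mathbb P_0$, and so also under some $P_L$. On that event,
\[
P_L\bigl(Y\notin\Y_n,\ \joker\notin\hat C(X)\bigr)=\varphi Wp\le\alpha-\frac{\alpha d}{W+d}\le\alpha-\frac{dp}{9},
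\]
because $(W+d)p\le9vp/4\le9\alpha$. Finally,
\[
\frac{dp}9\ge\frac{\sqrt{(vp)\,p\,r}}{288}\ge\frac1{288}\sqrt{\frac{\alpha\ell r}{n}}\ge\Delta . \qedhere
\]
\end{proof}

\end{document}
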